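# A Short Proof of the Cyclic Forgetting Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the theorem of Jeong, Kong, Needell, Swartworth and Ward that $m$ cycles through $T$ consistent linear tasks leave forgetting $O(T^2/m)$ in every dimension. Using only the Pythagorean theorem and the Cauchy–Schwarz and AM–GM inequalities, we show that a two-term potential never increases. This bounds the loss on each individual task by $T^2/m$. A separate construction shows that the order $T^2/m$ is optimal.

## 1 Introduction

A model trained on one task after another may lose accuracy on the tasks it saw earlier. For linear regression tasks visited in a fixed cyclic order, training is the method of cyclic projections [Hal62], and this forgetting is a residual of the block Kaczmarz method [Evr+22].

The main theorem of [Jeo+23] bounds the forgetting by $O(T^2/m)$, uniformly over the tasks and the dimension. Its proof determines the union of the numerical ranges of all products of $T$ projections, and then applies the Crouzeix–Palencia theorem. We show that a short computation with the real iterates is enough. The complete argument is in Sections 2 and 3 and relies on no cited result.

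### 1.1 Problem Setup

We are given tasks $(X_1,y_1),\dots,(X_T,y_T)$, where $X_t\in\mathbb R^{r_t\times d}$ and $y_t\in\mathbb R^{r_t}$, and we extend this list periodically. Starting at $w_0\in\mathbb R^d$, the learner obtains $w_n$ by projecting $w_{n-1}$ orthogonally onto $\{w: X_nw=y_n\}$. Write $S$ for the tasks together with the initialization. The **forgetting** after $m$ cycles is

$$F_S(mT)=\frac1T\sum_{t=1}^T\|X_tw_{mT}-y_t\|^2 .$$

#### 1.1.1 Normalizations

Our assumptions are those of [Jeo+23]. The tasks have a common solution, which we move to the origin, so that every $y_t$ is $0$. We also assume $\|X_t\|\le1$ for all $t$ and $\|w_0\|=1$. Let $P_t$ be the orthogonal projection onto $\ker X_t$, and let

$$A=P_T\cdots P_1,\qquad\text{so that}\qquad w_{mT}=A^mw_0 .$$

### 1.2 Observations

The squared norm that a vector loses in one cycle is

$$D(u):=\|u\|^2-\|Au\|^2\ge 0.$$

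As in [Evr+22], the forgetting is at most $T\,D(A^mw_0)$. The numbers $D(A^nw_0)$ sum to at most $1$, so they are small on average. The difficulty is that they need not decrease with $n$.

We use the fact that the increments $A^n(I-A)w_0$ form a second trajectory of the same algorithm. Lemma 3 below shows that when an increment is large, at least one of the two trajectories must lose a large amount of squared norm. We therefore track both squared norms together.

### 1.3 Prior Work

**Bounds on forgetting.** [Evr+22] proved an upper bound of order $\min\{T^{3/2}/\sqrt m,\ Td/m\}$ and a lower bound of order $T/m$. The $O(T^2/m)$ bound is due to [Jeo+23]. It is still the cyclic bound recorded in [Evr+26, Table 1], and we know of no other proof of it. For rank-one tasks, [YD26] give residual bounds in terms of row correlations, but their $1/m$ bound for the last iterate carries a factor of the rank of the system.

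**Bounds on the increments.** For a fixed product of projections, $\|A^m(I-A)\|=O(1/m)$ was known through numerical ranges [Cro08; BS16]; see also [RZ23]. As [Jeo+23] explain, these arguments give a uniform constant that is exponential in $T$. To make it linear, [Jeo+23] classify the critical points of a cyclic product of inner products, solve the resulting equations with quaternions, maximize $|z^m(1-z)|$ over a sinusoidal spiral, and invoke [CP17]. Section 2 replaces all four steps.

**Ideas we borrow.** Lemma 3(a) is the standard path-length estimate for cyclic projections; compare [Hal62], [Evr+22] and [RZ23, Lemma 3.1]. The last two papers also contain the reduction from residuals to increments in Section 3. Lemma 3(b) is a kind of sector condition, and it starts from the telescoping sum also used in [RZ23, (4.17)–(4.18)]. Dungey [Dun07] showed that a quadratic form inequality for a contraction can force increments of order $1/m$. Our potential is a discrete version of the time-weighted energies used in smoothing estimates for parabolic equations; see, for example, [Tho06]. Our contribution is to observe that Lemma 3(b) holds with constant $T$, and that it makes such a potential monotone.

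### 1.4 Results

We prove Theorem 1 of [Jeo+23] with an explicit constant, and for the worst task as well as the average.

**Theorem 1.** *For all $T,m,d\ge1$ and every $S$ normalized as above,*

$$F_S(mT)\le\max_{1\le t\le T}\|X_tw_{mT}\|^2\le\frac{T^2}{m}.$$

The theorem follows from an inequality for products of projections.

**Lemma 2.** *If $A$ is a product of $T$ orthogonal projections, then for every vector $w$ and every $m\ge1$,*

$$T^2\|A^mw\|^2+m^2\|(I-A)A^mw\|^2\le T^2\|w\|^2 .$$

In particular, $\|(I-A)A^m\|\le T/m$. The corresponding lemma of [Jeo+23] has the asymptotic constant $0.4+o(1)$ in place of our $1$. We do not recover that constant or their description of the numerical ranges, and the theorem needs neither.

### 1.5 Notation for proof

Norms are Euclidean for vectors and operator norms for matrices. The index $t$ counts steps within a cycle, and in Section 2 the index $n$ counts cycles.

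## 2 Bounding the increments of $A$

We begin with two estimates for a single cycle.

**Lemma 3.** *For all vectors $u,v$ and all $1\le t\le T$,*

$$\text{(a)}\quad\|u-P_tu\|\le\sqrt{T\,D(u)},\qquad\qquad\text{(b)}\quad\langle u-Au,\,v\rangle\le T\sqrt{D(u)D(v)}.$$

*Proof.* Consider the path $u_0=u$, $u_t=P_tu_{t-1}$, with steps $s_t=u_{t-1}-u_t$. The step $s_t$ is orthogonal to the range of $P_t$, so $\|s_t\|^2=\|u_{t-1}\|^2-\|u_t\|^2$. These squares sum to $D(u)$, and Cauchy–Schwarz bounds the length of the path:

$$\sum_{t=1}^T\|s_t\|\le\sqrt{T\,D(u)}.$$

The path starts at $u$ and meets the range of every $P_t$, which proves (a). Using the same orthogonality, and then (a) for the vector $v$, we get

$$\langle u-Au,\,v\rangle=\sum_{t=1}^T\langle s_t,\,v\rangle=\sum_{t=1}^T\langle s_t,\,v-P_tv\rangle\le\sqrt{T\,D(u)}\,\sqrt{T\,D(v)}.\qquad\square$$

*Proof of Lemma 2.* Put $x_n=A^nw$ and $v_n=x_n-Ax_n$, and define

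$$\Phi_n=T^2\|x_n\|^2+n^2\|v_n\|^2 .$$

Since $x_{n+1}=Ax_n$ and $v_{n+1}=Av_n$,

$$
\begin{aligned}
\Phi_n-\Phi_{n+1}&=T^2D(x_n)+(n+1)^2D(v_n)-(2n+1)\|v_n\|^2\\
&\ge(2n+2)\,T\sqrt{D(x_n)D(v_n)}-(2n+1)\|v_n\|^2\\
&\ge(2n+2)\|v_n\|^2-(2n+1)\|v_n\|^2\ \ge\ 0 .
\end{aligned}
$$

The second line is AM–GM, and the third is Lemma 3(b) with $u=x_n$ and $v=v_n$. Hence $\Phi_m\le\Phi_0=T^2\|w\|^2$. $\square$

## 3 Application to cyclic forgetting

*Proof of Theorem 1.* Let $x=A^mw_0$ and $v=x-Ax$. By Cauchy–Schwarz, AM–GM and Lemma 2,

$$D(x)=2\langle x,v\rangle-\|v\|^2\le2\|x\|\|v\|\le\frac{T^2\|x\|^2+m^2\|v\|^2}{mT}\le\frac Tm .$$

Since $X_tP_t=0$ and $\|X_t\|\le1$, Lemma 3(a) gives, for every $t$,

$$\|X_tx\|^2\le\|x-P_tx\|^2\le T\,D(x)\le\frac{T^2}{m}.\qquad\square$$

The proof works unchanged in any real Hilbert space. It therefore also works in a complex one, with the inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$.

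## 4 Optimality

The proof of Theorem 1 is now complete. One may suspect that such simple estimates lose a power of $T$, and [Jeo+23] ask whether the true order is $T/m$. It is not.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all $T\ge4$ and $m\ge1$, some normalized $S$ in dimension $12T-6$ satisfies*

$$F_S(mT)\ge c\min\{1,\,T^2/m\}.$$

The forgetting never exceeds $1$, so its worst case is $\Theta(\min\{1,T^2/m\})$ for $T\ge 4$. The construction is independent of Sections 2 and 3, and we give it in the supplementary material.

## 5 Future Work

Our value of $c$ is very small, and we do not know the best constant in Theorem 1. The tasks in Theorem 4 also have rank proportional to $T$. What is the worst-case forgetting when every task has rank one?

## References

[BS16] C. Badea and D. Seifert. Ritt operators and convergence in the method of alternating projections. *J. Approx. Theory*, 2016. arXiv:1510.04560.

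[CP17] M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.*, 2017.

[Cro08] M. Crouzeix. A functional calculus based on the numerical range: applications. *Linear Multilinear Algebra*, 2008.

[Dun07] N. Dungey. A class of contractions in Hilbert space and applications. *Bull. Pol. Acad. Sci. Math.* 55 (2007), 347–355.

[Evr+22] I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022. arXiv:2205.09588.

[Evr+26] I. Evron, R. Levinstein, M. Schliserman, U. Sherman, T. Koren, D. Soudry and N. Srebro. From continual learning to SGD and back: better rates for continual linear models. *ALT*, 2026. arXiv:2504.04579.

[Hal62] I. Halperin. The product of projection operators. *Acta Sci. Math. (Szeged)* 23 (1962), 96–99.

[Jeo+23] H. Jeong, M. Kong, D. Needell, W. Swartworth and R. Ward. Nearly optimal bounds for cyclic forgetting. *NeurIPS*, 2023.

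[RZ23] S. Reich and R. Zalas. Polynomial estimates for the method of cyclic projections in Hilbert spaces. *Numer. Algorithms*, 2023. arXiv:2205.13843.

[Tho06] V. Thomée. *Galerkin Finite Element Methods for Parabolic Problems*, 2nd ed. Springer, 2006.

[YD26] R. Yu and J. Diakonikolas. Tight convergence bounds for the classical Kaczmarz method. arXiv:2609.32034, 2026.

---

# Supplementary material: proof of Theorem 4

Nothing below is used for Theorem 1. The construction combines two classical tools, Naimark's dilation and the Fejér kernel.

Fix $T\ge4$, and put $\theta=2\pi/T$ and $N=mT$. We may work over $\mathbb C$, because an orthogonal projection of $\mathbb C^n$ is also an orthogonal projection of $\mathbb R^{2n}$. We write $\preceq$ for the positive semidefinite order.

**Lemma 5.** *Let $G,H$ be Hermitian $r\times r$ matrices with $-G\preceq H\preceq G\preceq\frac12I$, and let $a\in\mathbb C^r$ be a unit vector. Put*

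$$M=I-(1-\cos\theta)G+i\sin\theta\,H,\qquad u=M^Na .$$

*Then $\|M\|\le1$, and some normalized $S$ in real dimension $6r$ has $F_S(N)\ge\frac12u^*Gu$.*

*Proof.* The matrices $G_0=I-G$ and $G_{\pm1}=(G\pm H)/2$ are positive semidefinite and sum to $I$. Define maps $J_t:\mathbb C^r\to\mathbb C^{3r}$, with period $T$ in $t$, by

$$J_tz=\big(e^{-ijt\theta}G_j^{1/2}z\big)_{j=-1,0,1},\qquad\text{so that}\qquad J_t^*J_s=\sum_je^{ij(t-s)\theta}G_j .$$

Each $J_t$ is an isometry and $J_t^*J_{t-1}=M$, so $\|M\|\le1$.

Take $P_t=J_tJ_t^*$, $X_t=I-P_t$ and $w_0=J_0a$. By induction $w_n=J_nM^na$, so $w_N=J_0u$. The frequencies $j=-1,0,1$ are distinct modulo $T$, so cross terms vanish when we average over $t$:

$$F_S(N)=\|u\|^2-\frac1T\sum_{t=1}^T\|J_t^*J_0u\|^2=\|u\|^2-\sum_j\|G_ju\|^2=\sum_ju^*(G_j-G_j^2)u .$$

All three terms are nonnegative, and the term $j=0$ equals $u^*(G-G^2)u\ge\frac12u^*Gu$. $\square$

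We now choose $M$ so that $M^na$ has little overlap with $a$ at most times, but regains a constant overlap at $n=N$. This lets $G$ be large in the direction $a$.

*Proof of Theorem 4.* Assume first that $m\ge30T$. Let $\rho=1-40/N$. Since $1-x\ge e^{-2x}$ on $[0,\frac12]$, we have $\rho^N\ge e^{-80}$. Index $r=2T-1$ coordinates by the integers $|k|<T$, and set

$$\phi_k=\frac{2\pi k}{N},\qquad g_k=\frac{1-\rho\cos\phi_k}{1-\cos\theta},\qquad h_k=\frac{\rho\sin\phi_k}{\sin\theta},\qquad a_k=\frac{\sqrt{T-|k|}}{T}.$$

Then $\|a\|=1$ and $|\phi_k|\le2\pi/m$. The elementary bounds

$$\sin\theta\ge\frac4T,\qquad\frac8{T^2}\le1-\cos\theta\le\frac{20}{T^2},\qquad\frac{40}N\le1-\rho\cos\phi_k\le\frac{40}N+\frac{20}{m^2}\le\frac{60}N$$

give

$$|h_k|\le\frac{2T}m\le g_k\le\frac{15T}{2m}\le\frac14 .$$

Lemma 5 therefore applies to

$$H=\operatorname{diag}(h_k),\qquad G=\operatorname{diag}(g_k)+\gamma aa^*,\qquad\gamma=\frac{\rho^N}{40}\min\Big\{1,\frac{T^2}m\Big\}.$$

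For this choice $M=\Lambda-\beta aa^*$, where $\Lambda=\operatorname{diag}(\rho e^{i\phi_k})$ and $\beta=(1-\cos\theta)\gamma\le\rho^N/(2m)$. The numbers $a_k^2$ are the coefficients of a Fejér kernel, so

$$a^*\Lambda^na=\rho^n\Big|\frac1T\sum_{k=0}^{T-1}e^{2\pi ikn/N}\Big|^2 .$$

Parseval's identity gives $\sum_{n=0}^{N-1}|a^*\Lambda^na|\le N/T=m$. Now $\Lambda^N=\rho^NI$, and telescoping gives

$$\Lambda^N-M^N=\beta\sum_{n=0}^{N-1}\Lambda^naa^*M^{N-1-n}.$$

Multiply by $a^*$ on the left and by $a$ on the right. Since $\|M\|\le1$, the vector $u=M^Na$ satisfies $|\rho^N-a^*u|\le\beta m\le\rho^N/2$. Hence

$$F_S(N)\ge\frac12u^*Gu\ge\frac\gamma2|a^*u|^2\ge c_0\min\Big\{1,\frac{T^2}m\Big\},\qquad c_0=\frac{e^{-240}}{320}.$$

If $m<30T$, take the tasks built for $30T$ cycles, whose final forgetting is at least $c_0\min\{1,T/30\}\ge c_0/8$. Start from the iterate reached after $30T-m$ cycles, rescaled to unit norm. That iterate is nonzero and has norm at most $1$, so the forgetting after $m$ further cycles is still at least $c_0/8$. The theorem follows with $c=c_0/8$. $\square$
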